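\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of the Convergence Rate of the Projected
Subgradient Method with Time-varying Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the ergodic rate $3RL/(2\sqrt t)$ for the
projected subgradient method with step-sizes $R/(L\sqrt s)$. Written in
terms of $3R^2-\|x_s-x^*\|^2$, the basic inequality telescopes with no
error term, so neither summation by parts nor a bound on the sum of the
step-sizes is needed. A similar substitution proves the weighted bound
of Zhu, Zhang and Xia for all non-increasing step-sizes.
\end{abstract}

\section{Introduction}
We study the problem of approximating a minimizer
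\begin{equation*}
  x^*\in\argmin_{x\in\mathcal X}f(x)
\end{equation*}
of a convex function $f$ over a compact convex set
$\mathcal X\subset\mathbb R^n$. Two constants $R,L>0$ are given such
that, at every $x\in\mathcal X$, we have $\|x-x^*\|\le R$,
$\partial f(x)\ne\emptyset$, and $\|g\|\le L$ for all
$g\in\partial f(x)$. The norm is Euclidean.

Starting from $x_1\in\mathcal X$, the projected subgradient method (PSG)
picks any $g_s\in\partial f(x_s)$ and sets
\begin{equation*}
  x_{s+1}=\argmin_{x\in\mathcal X}\|x-(x_s-\eta_sg_s)\|,\qquad s\ge1.
\end{equation*}
When the number $t$ of iterations is known in advance, the constant
step-size $R/(L\sqrt t)$ brings the error of the averaged iterate down to
$RL/\sqrt t$ (see \cite{Bubeck}). Zhu, Zhang and Xia
\cite[Theorem 1]{ZZX} showed that the choice
\begin{equation}
  \eta_s=\frac{R}{L\sqrt s},\qquad s\ge1, \label{size}
\end{equation}
which does not depend on $t$, loses at most a factor $3/2$ in this bound.

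Their argument is of the kind that Zinkevich \cite{Zinkevich} used for
online gradient descent. The shortest complete version we know is in
\cite[Theorem 3.1]{Hazan}, where the constant $3/2$ also appears. It sums
a one-step inequality and is then left with two sums to estimate:
\begin{equation}
  \sum_{s=1}^t\frac{\|x_s-x^*\|^2-\|x_{s+1}-x^*\|^2}{\eta_s}
  \qquad\text{and}\qquad L^2\sum_{s=1}^t\eta_s. \label{twosums}
\end{equation}
The first is summed by parts, bounded term by term, and then telescoped.
The second requires the auxiliary bound
$\sum_{s\le t}s^{-1/2}\le2\sqrt t$. Recent work follows the same route
\cite[Lemma 3.3 and Corollary 4.5]{MH}. If one uses instead the potential
$\|x_s-x^*\|^2/(2\eta)$ of Bansal and Gupta \cite{BG} and lets $\eta$
vary, two error terms arise at each step, and both must still be summed.

This note proves the same theorem without forming either sum in
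\eqref{twosums}.

\begin{theorem}\label{main}
For every $t\ge1$, the iterates of PSG with step-sizes \eqref{size} obey
\begin{equation*}
  f\left(\frac1t\sum_{s=1}^tx_s\right)-f(x^*)\le\frac{3RL}{2\sqrt t}.
\end{equation*}
\end{theorem}

The reason is that $\sqrt s\,(3R^2-\|x_{s+1}-x^*\|^2)$ starts at zero and
grows at step $s$ by at least $2R/L$ times the error of $x_s$.
Section~2 verifies this, and also proves the general weighted bound of
\cite{ZZX}.

\section{Analysis}
The weighted bound, which is \cite[Theorem 2]{ZZX}, reads as follows.

\begin{theorem}\label{weighted}
Let $\eta_1\ge\eta_2\ge\cdots>0$ and $k\ge-1$. For every $t\ge1$, the
iterates of PSG obey
\begin{equation}
  f\left(\frac{\sum_{s=1}^t\eta_s^{-k}x_s}{\sum_{s=1}^t\eta_s^{-k}}\right)
  -f(x^*)\le
  \frac{R^2\eta_t^{-k-1}+L^2\sum_{s=1}^t\eta_s^{1-k}}
       {2\sum_{s=1}^t\eta_s^{-k}}. \label{bound}
\end{equation}
\end{theorem}

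The two theorems are proved independently, each from the classical
one-step inequality. Write $\Delta_s=f(x_s)-f(x^*)$. Projection onto
$\mathcal X$ does not increase the distance to $x^*\in\mathcal X$, and
$g_s^T(x_s-x^*)\ge\Delta_s$. Hence
\begin{equation}
  \|x_{s+1}-x^*\|^2\le\|x_s-x^*-\eta_sg_s\|^2
  \le\|x_s-x^*\|^2-2\eta_s\Delta_s+\eta_s^2\|g_s\|^2. \label{step}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a_s=3R^2-\|x_s-x^*\|^2\ge2R^2$. Then
$\eta_s^2\|g_s\|^2\le R^2/s\le a_s/(2s)$, so \eqref{step} and
$(1-\frac1{2s})^2\ge1-\frac1s$ give
\begin{equation}
  2\eta_s\Delta_s\le a_{s+1}-\Bigl(1-\frac1{2s}\Bigr)a_s
  \le a_{s+1}-\sqrt{\frac{s-1}{s}}\;a_s. \label{key}
\end{equation}
Multiply by $\sqrt s$ and sum:
\begin{equation*}
  \frac{2R}{L}\sum_{s=1}^t\Delta_s\le\sqrt t\,a_{t+1}\le3R^2\sqrt t.
\end{equation*}
Divide by $2Rt/L$ and apply Jensen's inequality.
\end{proof}

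\begin{proof}[Proof of Theorem \ref{weighted}]
Let $b_s=R^2-\|x_s-x^*\|^2\ge0$. Put $p_0=0$ and $p_s=\eta_s^{-k-1}$ for
$s\ge1$, so that $p_s\ge p_{s-1}$. By \eqref{step},
\begin{equation*}
  2\eta_s^{-k}\Delta_s-L^2\eta_s^{1-k}\le p_s(b_{s+1}-b_s)
  \le p_sb_{s+1}-p_{s-1}b_s.
\end{equation*}
Over $s=1,\dots,t$, the right-hand sides add up to
$p_tb_{t+1}\le R^2\eta_t^{-k-1}$. Divide by $2\sum_{s=1}^t\eta_s^{-k}$
and apply Jensen's inequality.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{main} shares \eqref{step} and Jensen's
inequality with the earlier proofs. The simplification lies between these
two steps, where the single line \eqref{key} replaces both estimates of
the sums \eqref{twosums}. The scalar inequality used in \eqref{key} is
also the one behind $\sum_{s\le t}s^{-1/2}\le2\sqrt t$. Here it does both
jobs at once: since $a_s$ is bounded away from zero, the additive error
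$\eta_s^2\|g_s\|^2$ becomes a factor multiplying $a_s$, and that factor
is the one needed to pass from the weight $\sqrt s$ to $\sqrt{s-1}$.
\end{remark}

\begin{remark}
We have not seen the potential $\sqrt s\,a_{s+1}$ in the literature, but
it has close relatives. Lacoste-Julien, Schmidt and Bach \cite{LSB}
multiply the one-step inequality by a time-dependent weight to make it
telescope in the strongly convex case. Rodomanov et al.\ \cite{RKWAC}
choose the step-size from a balance equation, so that the error of a step
is absorbed by the term coming from the growth of $1/\eta_s$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{main} carries over to adaptive step-sizes, and
this shows where the number $3$ comes from. Let $\eta_s=cR/\sqrt{V_s}$,
where $c>0$, $V_0=0$, $V_1>0$ and $V_s\ge V_{s-1}+\|g_s\|^2$. Take
\begin{equation*}
  a_s=(1+2c^2)R^2-\|x_s-x^*\|^2\ge2c^2R^2,\qquad
  u_s=1-V_{s-1}/V_s\in[0,1].
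\end{equation*}
Then $\eta_s^2\|g_s\|^2\le u_sa_s/2$ and $1-u_s/2\ge\sqrt{1-u_s}$, so
\eqref{step} gives
$2cR\Delta_s\le\sqrt{V_s}\,a_{s+1}-\sqrt{V_{s-1}}\,a_s$. Therefore
\begin{equation*}
  \sum_{s=1}^t\Delta_s\le\frac{1+2c^2}{2c}\,R\sqrt{V_t}.
\end{equation*}
Theorem~\ref{main} corresponds to $c=1$ and $V_s=sL^2$. With
$V_s=\sum_{i\le s}\|g_i\|^2$ and $g_1\neq0$, we recover the known
adaptive bound (see \cite{SM}) without the summation lemma of Auer,
Cesa-Bianchi and Gentile \cite{ACG} that is normally used for it.
\end{remark}

\begin{remark}
For the step-sizes \eqref{size}, the right-hand side of \eqref{bound}
equals
\begin{equation*}
  RL\,\frac{t^{(k+1)/2}+\sum_{s=1}^ts^{(k-1)/2}}{2\sum_{s=1}^ts^{k/2}}.
\end{equation*}
Since $\sum_{s\le t}s^q$ has order $t^{q+1}$ for $q>-1$, this is
$\mathcal O(1/\sqrt t)$ for each fixed $k>-1$, which is the weak ergodic
rate of \cite{ZZX}. The weights with $k=1$ were studied earlier by
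Nedi\'c and Lee \cite{NL}. For sharp asymptotic constants when the
weights and the scale of the step-sizes are optimized, see \cite{ZZX26}.
\end{remark}

\end{document}
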